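# EXACT SAMPLE OPTIMALITY AND SPURIOUS STOCHASTIC DOMINANCE UNDER DIVERSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the sampling behavior of *Stochastic Dominance* (SD) efficiency tests with $n$ securities and $m$ independent, identically distributed periods. Suppose the evaluated portfolio is a nondegenerate optimum of a smooth utility function, excess returns are sub-Gaussian, and the distribution is regular on one interval. We prove that if $n\le c(\delta^4m)^{1/3}$, then, with probability tending to one as $\delta^4m$ grows, the portfolio is *exactly* optimal in the sample for a marginal utility within a factor $1\pm\delta$ of the true one. Hence the First order efficiency and optimality tests have vanishing Type I error up to $n=cm^{1/3}$, without any critical value. The rate is sharp in light-tailed market models with tradable residuals independent of the market, whether normal or not. In those models we determine, up to logarithmic factors, the threshold of spurious dominance for every order $2-\delta$ between the First and the Second.

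**Key Words**: Stochastic Dominance, Diversification, Efficiency, Sampling Error, Pricing Kernel

**JEL Classification**: D81, G11, C12, C14

## 1. Introduction

The SD criteria of Hadar and Russell (1969) and Hanoch and Levy (1969) compare investments without specifying a utility function. Kuosmanen (2001, 2004) made them applicable to diversified portfolios by characterizing the return vectors that dominate a given time series by the First or Second order (FSD, SSD). Post (2003) tested SSD efficiency by searching for a utility function that rationalizes the portfolio, and Kopa and Post (2009) developed the corresponding FSD *optimality* test. Müller et al. (2017) introduced a continuum of orders between FSD and SSD.

These tests operate on the empirical distribution, and Kuosmanen (2001) left their sampling theory as a topic for further research. Subsequent work has derived asymptotic or resampling critical values for measures of inefficiency in a fixed set of securities (Post, 2003; Scaillet and Topaloglou, 2010; Linton, Post, and Whang, 2014). It does not tell us when the verdict of the exact test can be trusted. The law of large numbers only makes an optimal portfolio *nearly* optimal in the sample, whereas the test rejects on any dominance, however slight.

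For SSD, the closest result we know comes from convex geometry. Suppose the excess returns are continuous, symmetric, and independent of a continuously distributed evaluated portfolio. Cumulate them in the order of the evaluated returns. If the convex hull of this random walk misses the origin, a small position dominates by SSD. By Kabluchko, Vysotsky, and Zaporozhets (2017), this happens with probability tending to one once $n\ge(\frac12+\eta)\log m$, for any $\eta>0$. That argument does not decide the FSD case, where the dominating set is a union of $m!$ orthants.

This paper shows that the problem is governed by the quantity $(n^3/m)^{1/4}$.

1. At a nondegenerate optimum, under light tails and local regularity, a relative change of this size in marginal utility restores exact global optimality in the sample (Theorem 1). No factor structure, normality, or concavity is assumed.
2. In light-tailed markets with many tradable residual risks independent of the evaluated portfolio, that portfolio is dominated by order $2-\delta$ when $\delta$ is smaller than this quantity by a logarithmic factor, provided $\delta\ge m^{-1/4}$ (Theorem 2).
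3. In those markets, for large $n\le m^{1/3}$, the change required in Theorem 1 is optimal up to a constant factor (Theorem 3).

The positive result takes from Post (2003) the idea of fitting marginal utilities to first-order conditions. Our addition is to fit them with small oscillations at a frequency that leaves the optimum global. One step uses the small-ball method of Koltchinskii and Mendelson (2015). The dominating portfolio is a weighted form of the Hebb rule for the perceptron.

Section 2 sets out the model. Section 3 constructs the rationalizing utility function, and Section 4 constructs the dominating portfolios. Section 5 applies both to the market model, and Section 6 concludes.

## 2. Preliminaries

Let $X$ be the return of the evaluated portfolio 0, and let $Z\in\mathbb R^n$ contain the returns of $n$ securities in excess of $X$. Feasible portfolios have returns $X+\lambda\cdot Z$ with $\lambda\in\Lambda$, where $0\in\Lambda$. We choose coordinates so that $EZZ^T=I_n$, which makes $|\lambda|$ the tracking error. The data $(x_t,z_t)$, $t=1,\dots,m$, are independent copies of $(X,Z)$. The distribution, $n$, and $\Lambda$ may depend on $m$.

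Define
$$H_\lambda(s)=\#\{t:x_t+\lambda\cdot z_t\le s\}-\#\{t:x_t\le s\}.$$
The sample utility gain from the position $\lambda$ is
$$S_u(\lambda)=\sum_t\big[u(x_t+\lambda\cdot z_t)-u(x_t)\big]=-\int u'H_\lambda .\tag{1}$$

**Definition 1** (Müller et al., 2017): For $0\le\delta\le1$, let $U_\delta$ consist of the continuously differentiable $u$ with $u'\ge0$ and $(1-\delta)u'(s')\le u'(s)$ for all $s\le s'$. Portfolio $\lambda$ *dominates* portfolio 0 *by order $2-\delta$* if $S_u(\lambda)\ge0$ for all $u\in U_\delta$, strictly for some.

The case $\delta=1$ is FSD, and $\delta=0$ is SSD. Write $H_-=\max(-H,0)$. A sufficient condition for dominance is a strictly higher sample mean together with
$$\int_{-\infty}^s\big[H_\lambda+\delta(H_\lambda)_-\big]\le0\quad\text{for all }s.\tag{2}$$
Indeed, let $g(s)$ be the maximum of $u'$ between $s$ and the right end of the support of $H_\lambda$. Then $(1-\delta)g\le u'\le g$, so $\int u'H_\lambda\le\int g[H_\lambda+\delta(H_\lambda)_-]$. The last integral is nonpositive by (2), since $g$ is nonnegative and nonincreasing.

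**Definition 2**: Portfolio 0 is *efficient* of order $2-\delta$ if no feasible portfolio dominates it by that order. It is *optimal* of order $2-\delta$ if $0$ is the unique maximizer of $S_u$ on $\Lambda$ for some $u\in U_\delta$.

Optimality implies efficiency. Our positive result concerns the stronger notion, and our negative results concern the weaker one.

Fix a constant $B\ge1$, and let $G_\lambda$ be the cdf of $X+\lambda\cdot Z$.

**Assumption A** (a nondegenerate optimum):

- **A1.** $E\exp((v\cdot Z)^2/B^2)\le2$ for all unit vectors $v$.
- **A2.** We have $|\lambda|\le B$ on $\Lambda$. There is a nondecreasing $u_0\in C^3$, with its first three derivatives bounded by $B$, such that
$$E[u_0(X+\lambda\cdot Z)-u_0(X)]\le-|\lambda|^2/B\quad\text{for all }\lambda\in\Lambda.$$
- **A3.** On some interval $I$ of length one, $u_0'\ge1/B$ and $X$ has a density $f$ with $1/B\le f\le B$. For $s\in I$ and unit $v$,
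$$E[(v\cdot Z)^2\mid X=s]\ge1/B,\qquad E[(v\cdot Z)^4\mid X=s]\le B.$$
For $\lambda\in\Lambda$,
$$\int_I\big|G_\lambda(s)-G_0(s)+f(s)E[\lambda\cdot Z\mid X=s]\big|\,ds\le B|\lambda|^2.\tag{3}$$

Condition (3) says that the portfolio cdf has a first-order expansion in the weights with a quadratic error. The converse results use the following structure.

**Assumption M** (residual risks):

- **M1.** $X$ has a positive $C^1$ density with $|f'(s)|\le B(1+|s|)f(s)$, and $P(|X|>s)\le Be^{-s/B}$ for $s\ge0$.
- **M2.** After a rotation, some $k\ge n/2$ coordinates of $Z$ form a vector $e$ that has mean zero, is independent of $X$, and satisfies $P(|e|^2<k/B)\le B\exp(-k/B)$.
- **M3.** All positions in these coordinates with $|\lambda|\le m^{-1/3}$ are feasible.

Below, $c$, $C$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $B$. We use four standard facts (Vershynin, 2018; Boucheron, Lugosi, and Massart, 2013), with $p\ge1$.

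- **F1.** Let $Y_t\in\mathbb R^k$ be independent, centered, and sub-Gaussian as in A1. For fixed weights $a_t$ and a fixed unit vector $v$, each of the bounds $|v\cdot\sum a_tY_t|\le C|a|\sqrt p$ and $|\sum a_tY_t|\le C|a|\sqrt{k+p}$ fails with probability at most $2e^{-p}$. If $k\le m$, then $\sum_{t\le m}(v\cdot Y_t)^2\le Cm$ for all unit $v$, with probability at least $1-2e^{-m}$.
- **F2** (Bernstein). With probability at least $1-2e^{-p}$, a sum of $m$ independent variables of sub-exponential norm at most $a$ is within $Ca(\sqrt{mp}+p)$ of its mean. For variables bounded by one with total variance $V$, the bound is $C(\sqrt{Vp}+p)$.
- **F3** (bounded differences). If changing one of $M$ independent arguments changes a function by at most $a$, the function is within $Ca\sqrt{Mp}$ of its mean with probability at least $1-2e^{-p}$.
- **F4.** Take $D$ independent points and a class of sets of VC dimension $d$. The largest deviation of the number of points in a set from its mean has expectation at most $C\sqrt{dD}$. The points need not be identically distributed.

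## 3. Rationalizing Utility Functions

Sampling error violates the $n$ first-order conditions of the investor $u_0$. We repair them by adding $D$ small bumps to the utility function. Bumps of slope $\delta$ can solve $n$ equations when $n\lesssim\delta^2D$. They leave the curvature of the sample objective intact when $\delta^2D^3\lesssim m$. Eliminating $D$ gives the following result.

**Theorem 1**: Under Assumption A there are $c,C>0$ such that the following holds. If $0<\delta\le1$ and $n\le c(\delta^4m)^{1/3}$, then with probability at least $1-C\exp(-c(\delta^4m)^{1/3})$ there is a $u\in C^3$ with
$$|u'-u_0'|\le\delta u_0'\quad\text{and}\quad S_u(\lambda)\le-\frac{m|\lambda|^2}{2B}\quad\text{for all }\lambda\in\Lambda.$$

**Proof**: By adjusting the constants, we may assume that $\delta\le1/(4B)$, $\delta^4m\ge1$, and $m$ is large. Put
$$D=\lceil\kappa(m/\delta^2)^{1/3}\rceil,$$
where $\kappa<1/2$ is a small constant chosen in Step 3. Then $\kappa m^{1/3}\le D\le\sqrt m$. Choosing $c$ after $\kappa$ ensures $n\le c_1\delta^2D$, with $c_1$ as small as we wish.

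Split $I$ into $D$ equal cells with left endpoints $s_i$. Fix a nonzero smooth $\omega$ supported in $(0,\frac12)$ with $|\omega'|\le1$. For $\theta\in[-1,1]^D$, define
$$\omega_i(s)=D^{-1}\omega(D(s-s_i)),\qquad w_\theta=\sum_i\theta_i\omega_i,\qquad u_\theta=u_0+\frac\delta Bw_\theta .$$
Then $|w_\theta|\le1/D$, $|w_\theta'|\le1$, $|w_\theta''|\le CD$, and $|w_\theta'''|\le CD^2$. By A3, $|u_\theta'-u_0'|\le\delta u_0'$.

*Step 1: the first-order conditions.* We show that, with probability at least $1-C\exp(-c\delta^2D)$, some $\theta$ satisfies
$$\sum_tu_\theta'(x_t)z_t=mE[u_0'(X)Z].\tag{4}$$
Put $\zeta=\sum_tu_0'(x_t)z_t-mE[u_0'(X)Z]$ and $g_i=\sum_t\omega_i'(x_t)z_t$. Equation (4) reads $\sum_i\theta_ig_i=-B\zeta/\delta$. By F1 with $p=c_1\delta^2D$, with the required probability,
$$B|\zeta|/\delta\le C\sqrt{c_1mD}.\tag{5}$$

Now condition on which cell, if any, contains each $x_t$. The $g_i$ become independent. By Chernoff's bound, every cell contains $M_i\ge m/(2BD)$ observations, except with probability $Ce^{-cD}$.

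For unit $v$, the variable $v\cdot g_i$ is a sum of $M_i$ independent copies of $Y=\omega_i'(X)\,v\cdot Z$, conditioned on the cell. By A3, $EY^2\ge c$ and $EY^4\le B$. Also $P(Y=0)\ge c$, since $\omega_i$ vanishes on half of the cell. Hence
$$\operatorname{Var}Y\ge P(Y=0)\,EY^2\ge c.$$
The difference of two independent copies of $v\cdot g_i$ therefore has second moment at least $cM_i$ and fourth moment at most $CM_i^2$. The Paley–Zygmund inequality gives
$$P\big(|v\cdot g_i|\ge c\sqrt{m/D}\big)\ge c.$$

The sets $\{g:|v\cdot g|\ge a\}$ form a class of VC dimension at most $Cn\le Cc_1D$. Apply F4 and F3 with $c_1$ small. Except with probability $Ce^{-cD}$, every unit $v$ has at least $cD$ indices with $|v\cdot g_i|\ge c\sqrt{m/D}$. Thus
$$\sum_i|v\cdot g_i|\ge c\sqrt{mD}\quad\text{for all unit }v.$$
The left side is the support function of the convex set $\{\sum_i\theta_ig_i:\theta\in[-1,1]^D\}$. This set therefore contains the centered ball of radius $c\sqrt{mD}$. For small $c_1$, (5) shows that (4) is solvable.

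*Step 2: a uniform bound on the remainder.* For a fixed function $u$, write
$$r_u(\lambda)=u(X+\lambda\cdot Z)-u(X)-u'(X)\,\lambda\cdot Z.$$
Let $R_u(\lambda)$ be the sum of the $m$ sample values of $r_u(\lambda)$, minus $mEr_u(\lambda)$. We claim that if $|u''|\le K$ and $|u'''|\le KD$, then, except with probability $Ce^{-3D}\log m$,
$$|R_u(\lambda)|\le CK\sqrt{mD}\,|\lambda|^2\quad\text{for all }|\lambda|\le B.\tag{6}$$

For $|\lambda|,|\lambda'|\le\rho$,
$$|r_u(\lambda)-r_u(\lambda')|\le K\big(|\lambda\cdot Z|+|\lambda'\cdot Z|\big)\,|(\lambda-\lambda')\cdot Z|.$$
By A1, the right side has sub-exponential norm at most $CK\rho|\lambda-\lambda'|$.

For $j\ge1$, take a $2^{-j}\rho$-net of the ball of radius $\rho$ with at most $(3\cdot2^j)^n$ points, and let the zeroth net be $\{0\}$. Link each point of the $j$th net to a nearest point of the preceding net. Apply F2 to all these links with $p=CjD$. Since $n\le D$, the failure probabilities sum to at most $e^{-3D}$. Summing along chains, and using $R_u(0)=0$ and continuity, we obtain
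$$\sup_{|\lambda|\le\rho}|R_u(\lambda)|\le CK\rho^2\sum_{j\ge1}2^{-j}\big(\sqrt{mjD}+jD\big)\le CK\rho^2\sqrt{mD}.$$
Using $O(\log m)$ dyadic values of $\rho$ proves (6) for $m^{-3}\le|\lambda|\le B$.

For $0<|\lambda|<m^{-3}$, let $\lambda_0$ be the vector of length $m^{-3}$ in the same direction. Taylor's formula gives
$$\left|\frac{r_u(\lambda)}{|\lambda|^2}-\frac{r_u(\lambda_0)}{|\lambda_0|^2}\right|\le KDm^{-3}|Z|^3 .$$
By F1, $\max_t|z_t|\le C\sqrt m$ except with probability $Ce^{-3D}$, and also $E|Z|^3\le Cm^{3/2}$. Hence $R_u(\lambda)/|\lambda|^2$ differs from $R_u(\lambda_0)/|\lambda_0|^2$ by at most $CKD/\sqrt m$. This completes the proof of (6).

Apply (6) to $u_0$ with $K=B$, and to $w_\theta$ with $K=CD$ at each of the $2^D$ vertices of the cube. Since $R_{w_\theta}$ is linear in $\theta$, the bound extends to the whole cube. Thus, except with probability $Ce^{-D}$,
$$|R_{u_\theta}(\lambda)|\le C\big(\sqrt{mD}+\delta D\sqrt{mD}\big)|\lambda|^2\le C\big(m^{-1/4}+\kappa^{3/2}\big)m|\lambda|^2\tag{7}$$
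for all $\theta$ and all $|\lambda|\le B$. In particular, (7) applies to the data-dependent $\theta$ of Step 1.

*Step 3: conclusion.* For every fixed $\theta$, integration by parts gives
$$Er_{w_\theta}(\lambda)=-\int_Iw_\theta'(s)\big(G_\lambda(s)-G_0(s)+f(s)E[\lambda\cdot Z\mid X=s]\big)\,ds.$$
By (3), this is at most $B|\lambda|^2$ in absolute value. If $\theta$ solves (4), then
$$S_{u_\theta}(\lambda)=mE[u_0(X+\lambda\cdot Z)-u_0(X)]+\frac{m\delta}BEr_{w_\theta}(\lambda)+R_{u_\theta}(\lambda),$$
where the expectations hold $\theta$ fixed. By A2 and (7),
$$S_{u_\theta}(\lambda)\le m|\lambda|^2\Big(-\frac1B+\delta+Cm^{-1/4}+C\kappa^{3/2}\Big).$$
For small $\kappa$ and large $m$, the bracket is at most $-1/(2B)$. *Q.E.D.*

**Corollary 1**: Under Assumption A, if $n\le cm^{1/3}$, then portfolio 0 is FSD optimal, and hence FSD efficient, with probability at least $1-C\exp(-cm^{1/3})$.

**Corollary 2**: If in addition $u_0$ is concave and $n\le c(\delta^4m)^{1/3}$, then portfolio 0 is optimal of order $2-\delta$ with probability at least $1-C\exp(-c(\delta^4m)^{1/3})$.

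For Corollary 2, apply the theorem with $\delta/2$. The resulting $u$ belongs to $U_\delta$ because $(1-\delta)(1+\delta/2)\le1-\delta/2$.

When $u_0$ is concave and $\Lambda$ is convex, both corollaries also hold for unbounded $\Lambda$, with Assumption A imposed only on $|\lambda|\le1$. To see this, note that $|S_u-S_{u_0}|\le2m/(BD)$ everywhere. So $S_{u_0}\le-m/(2B)+2m/(BD)<0$ at feasible unit vectors. Concavity extends this bound to $|\lambda|>1$, where it gives $S_u<0$.

## 4. Spurious Dominance

We now show that the range in Theorem 1 is essentially the largest possible. The idea is to let the portfolio depend on the evaluated returns only through coarse labels. Given the labels and the residuals, the evaluated returns remain independent and smoothly distributed.

### *4.1 Dominance between FSD and SSD*

**Theorem 2**: Assume A1 and M. Let $m^{-1/4}\le\delta\le1$ and
$$n\ge(\delta^4m)^{1/3}(\log m)^{10}.$$
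Then, with probability tending to one as $m\to\infty$, some feasible portfolio dominates portfolio 0 by order $2-\delta$.

**Proof**: FSD implies dominance of every order, so we may replace any $\delta>1/2$ by $1$. Put
$$L=\log m,\qquad\varepsilon=(\delta^2/m)^{1/3},\qquad\nu=m\varepsilon^2=\delta^2/\varepsilon=(\delta^4m)^{1/3}\ge1.$$
Then $k\ge c\nu L^{10}$, $m^{-1/2}\le\varepsilon\le m^{-1/3}$, and $\varepsilon\le\delta^2$. Throughout, $m$ is large.

*Step 1: labels.* Let $\chi(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and zero elsewhere. The functions $\chi_j(s)=\chi(Ls-j)$, $j\in\mathbb Z$, sum to one. Independently for each period $t$, draw a label $j(t)$ that equals $j$ with probability $\chi_j(x_t)$. Let $m_j$ be the size of class $j$, and put
$$\mu_j=Em_j=m\int\chi_jf,\qquad f_j=m\chi_jf/\mu_j .$$

By M1, all labels satisfy $|j|\le J=\lceil3BL^2\rceil$ with probability tending to one. In this range, $f$ varies by a bounded factor over distances $O(1/L)$. Consequently,
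$$\mu_{j+1}\asymp\mu_j,\qquad f_j\le CL,\qquad|f_j'|\le CL^2,\qquad f_j\ge cL\ \text{ where }\chi_j\ge\tfrac12.\tag{8}$$

Define
$$b_j=\mu_j\varepsilon^2+\delta\sqrt{\mu_j\varepsilon},\qquad h_j=\min\{\varepsilon,\,L^2b_j/\mu_j\}.$$
Since $\varepsilon\le\delta^2$, we have $\varepsilon\sqrt{\mu_j}\le b_j$. Call class $j$ *thin* if $h_j=\varepsilon$, and *thick* otherwise. Call it *central* if it is within distance 4 of a thick class.

A thick class has $\mu_j>L^4\nu$, so by M1 all central classes lie in the range $|j|\le J$. By (8) and Chernoff's bound, with probability tending to one every central class satisfies
$$m_j\asymp\mu_j\ge cL^4\nu,\qquad m_jh_j\asymp L^2b_j.\tag{9}$$
Neighboring classes also have comparable $b_j$.

Let $h$ be the vector $(h_{j(t)})_{t\le m}$. We have
$$\sum_{|j|\le J}\mu_jh_j^2\le2L^4\sum_{|j|\le J}(\mu_j\varepsilon^4+\delta^2\varepsilon)\le CL^6\nu\varepsilon^2 .$$
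By Markov's inequality, $|h|^2\le L^7\nu\varepsilon^2$ with probability tending to one. Fix labels with all these properties.

*Step 2: the portfolio.* In the coordinates of M2, take
$$\lambda=\frac1k\sum_th_{j(t)}e_t,\qquad d_t=\lambda\cdot e_t,\qquad V_j=\sum_{t:\,j(t)=j}d_t .$$
By F1, $|\lambda|\le C|h|/\sqrt k\le\varepsilon$ with probability tending to one, so the portfolio is feasible.

Let $T$ be a single period or a central class, and let $h_T$ be the common value of $h$ on $T$. The vectors $\sum_{t\in T}e_t$ and $\sum_{t\notin T}h_{j(t)}e_t$ are independent. By F1, the second has length at most $C|h|\sqrt k$, and their inner product is at most $C|h|\sqrt{k|T|L}$ in absolute value. These bounds hold for all such $T$ with probability tending to one. Since $|h|\sqrt{L/k}\le C\varepsilon/L$,
$$\sum_{t\in T}d_t=\frac{h_T}k\Big|\sum_{t\in T}e_t\Big|^2+O\big(\sqrt{|T|}\,\varepsilon/L\big).\tag{10}$$

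By M2 and F1, $|e_t|^2\asymp k$ for all $t$ with probability tending to one. For a class $T$, the variable $|\sum_{t\in T}e_t|^2$ has mean $|T|k$ and variance at most $C|T|k^2+2|T|^2k$. By Chebyshev's inequality and (9), for a central class it falls below half its mean with probability $O(L^{-4})$. There are only $O(L^2)$ central classes. Hence (10) gives, with probability tending to one,
$$|d_t|\le C\varepsilon\ \text{ for all }t,\qquad d_t>0\ \text{ in thin classes},\qquad V_j\ge cL^2b_j\ \text{ in central classes}.\tag{11}$$
In particular, the portfolio has a strictly higher sample mean.

*Step 3: the contribution of a class.* Condition also on residuals satisfying (11). The $d_t$ are now fixed, and the $x_t$ are independent with densities $f_{j(t)}$.

Let $H_j$ be the contribution of class $j$ to $H_\lambda$. It vanishes outside $I_j=[(j-2)/L,(j+2)/L]$, and $\int H_j=-V_j$. In a thin class, $H_j\le0$. In a central class, Taylor's formula and (8) give
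$$EH_j(s)=-V_jf_j(s)+O(L^2\mu_j\varepsilon^2),\qquad\operatorname{Var}H_j(s)\le CL\mu_j\varepsilon.\tag{12}$$

*Step 4: the case $\delta=1$.* Fix $s$. If every class with $s\in I_j$ is thin, then $H_\lambda(s)\le0$ surely.

Otherwise all of these at most five classes are central, and their values $b_j$ are comparable to a common number $b\ge cL^2$. One of them has $\chi_j(s)\ge\frac12$. By (8), (11), and (12),
$$EH_\lambda(s)\le-cL^3b+CL^2b,\qquad\operatorname{Var}H_\lambda(s)\le CLb^2.$$
By F2, $P(H_\lambda(s)>-2)\le m^{-3}$.

A positive maximum of $H_\lambda$ must be attained at one of the points $x_t+d_t$. Let $H^{(t)}$ omit period $t$, so that $|H^{(t)}-H_\lambda|\le1$. For each fixed $s$ of the second kind, $P(H^{(t)}(s)>-1)\le m^{-3}$. Since $H^{(t)}$ is independent of $x_t$, it follows that
$$P\big(H_\lambda(x_t+d_t)>0\big)\le m^{-3}.$$
A union bound over $t$ gives $H_\lambda\le0$ everywhere with probability tending to one. This is FSD.

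*Step 5: the case $\delta\le1/2$.* Put $Q_j(s)=\int_{-\infty}^s[H_j+\delta(H_j)_-]$. Since $(H_\lambda)_-\le\sum_j(H_j)_-$, condition (2) follows once $\sum_jQ_j(s)\le0$ for all $s$.

For a thin class, $Q_j\le0$ everywhere, and $Q_j=-(1-\delta)V_j$ to the right of $I_j$.

For a thick class, write $\xi_j=H_j+V_jf_j$. By (12),
$$\int|E\xi_j|\le CLb_j,\qquad\delta E\int|\xi_j|\le CLb_j.$$
Changing one $x_t$ changes $\xi_j$ by at most $C\varepsilon$ in $L^1$. Apply F3, with $p=CL$, to $\int|\xi_j|$ and to $\int_{-\infty}^s\xi_j$ on a grid of mesh $\varepsilon/m$ in $I_j$. The deviations are at most $C\varepsilon\sqrt{\mu_jL}\le CLb_j$. Since $|\xi_j|\le Cm$, passing between grid points adds only $O(\varepsilon)$. So, with probability tending to one, every thick class satisfies
$$\sup_s\int_{-\infty}^s\xi_j+\delta\int|\xi_j|\le CLb_j.$$
As $(H_j)_-\le V_jf_j+|\xi_j|$, we obtain
$$Q_j(s)\le-(1-\delta)V_j\int_{-\infty}^sf_j+CLb_j .$$
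Thus $Q_j$ is zero to the left of $I_j$ and at most $CLb_j$ on $I_j$. By (11), it is at most $-V_j/4$ from the right endpoint of $I_j$ onward.

Now fix $s$. Only thick classes with $s$ interior to $I_j$ can make a positive contribution, and there are at most four of them. If $j$ is one, their total contribution is at most $CLb_j$. But class $j-4$ is central, and $s$ lies to the right of $I_{j-4}$. That class contributes at most $-V_{j-4}/4\le-cL^2b_j$. Hence $\sum_jQ_j(s)\le0$. *Q.E.D.*

**Corollary 3**: Under A1 and M, with probability tending to one, portfolio 0 is FSD inefficient if $n\ge m^{1/3}(\log m)^{10}$, and SSD inefficient if $n\ge(\log m)^{10}$.

### *4.2 The required change in marginal utility*

Theorem 2 defeats all of $U_\delta$ at the price of logarithmic factors. Against utility functions near $u_0$, there is no such price.

**Theorem 3**: Assume A and M. For every $\eta>0$ there are $c_\eta>0$ and $n_\eta$, depending only on $\eta$ and $B$, such that the following holds for $n_\eta\le n\le m^{1/3}$. With probability at least $1-\eta$, one feasible portfolio has $S_u(\lambda)>0$ for every $u\in C^1$ with
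$$\sup|u'-u_0'|\le c_\eta(n^3/m)^{1/4}.$$

**Proof**: Let $\bar e$ be the mean residual vector. Take $\lambda=\kappa\bar e$ for a small constant $\kappa$, and put $d_t=\lambda\cdot e_t$. The variance bound in Step 2 above shows that $k/2\le m|\bar e|^2\le2k$ with probability at least $1-C/n$. Together with F1, this makes $\lambda$ feasible and gives
$$\sum_td_t\asymp\kappa n,\qquad\sum_td_t^2\le C\kappa^2n.$$

Condition on such residuals. Since $Eu_0'(X)\ge B^{-2}$, the sum $\sum_tu_0'(x_t)d_t$ has mean at least $c\kappa n$. Its variance is at most $C\kappa^2n$. By Chebyshev's inequality and Taylor's formula, with probability at least $1-C/n$,
$$S_{u_0}(\lambda)\ge c\kappa n-C\kappa^2n\ge c'n,$$
once $\kappa$ is fixed small enough.

By M1, $\int|f'|\le C$. Therefore
$$\int|EH_\lambda|\le\sum_td_t+C\sum_td_t^2\le Cn.$$
Period $t$ contributes to $H_\lambda(s)$ only when $s$ lies between $x_t$ and $x_t+d_t$. Hence
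$$\int(1+s^2)\operatorname{Var}H_\lambda(s)\,ds\le C\sum_t\big(|d_t|+|d_t|^3\big)\le C\sqrt{mn}.$$
The Cauchy–Schwarz inequality and $n^3\le m$ now give $E\int|H_\lambda|\le C(mn)^{1/4}$.

By Markov's inequality, $\int|H_\lambda|\le C(mn)^{1/4}/\eta$ except with probability $\eta/2$. By (1),
$$S_u(\lambda)\ge c'n-\sup|u'-u_0'|\cdot C(mn)^{1/4}/\eta .$$
This is positive when $c_\eta$ is small enough. *Q.E.D.*

## 5. Illustrative Example

Consider the market model with zero alphas,
$$Z=\beta(X-r)+\Sigma^{1/2}\tilde e .$$
Here $n\ge2$, $\Sigma$ is positive definite, and $\tilde e$ is independent of $X$ with independent, standardized, uniformly sub-Gaussian coordinates. The market return has a fixed sub-Gaussian distribution satisfying M1, with $EX>r$. Short-selling is allowed. We check the assumptions for $|\lambda|\le1$, which suffices by the remark after Corollary 2.

Every position has the form $\lambda\cdot Z=\tau(X-r)+Y$, where $Y$ is centered and independent of $X$, and
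$$\tau^2E(X-r)^2+EY^2=|\lambda|^2.$$
This gives A1. It also gives the conditional moment bounds in A3 on any fixed unit interval at positive distance from $r$.

For $|\tau|\le\frac12$,
$$G_\lambda(s)=EG_0\Big(s-\frac{\tau(s-r)+Y}{1+\tau}\Big).$$
Since M1 makes $f'$ bounded, Taylor's formula yields (3). For $|\tau|>\frac12$, (3) is immediate because $|\lambda|\ge c$.

For A2, let $g(s)=1/(1+e^{q(s-r)})$, with $q$ so large that $E[g(X)(X-r)]<0$. Choose $a>0$ so that $u_0'=a+g$ satisfies $E[u_0'(X)(X-r)]=0$. Then $E[u_0'(X)Z]=0$ and $u_0''<0$. By A1, for a large constant $R$, the event $\{|X|\le R,\ |\lambda\cdot Z|\le R\}$ carries at least half of $E(\lambda\cdot Z)^2$. Taylor's formula then gives the quadratic loss in A2.

Finally, the positions with $\tau=0$ form a subspace of dimension at least $n-1$. Their standardized returns are an orthogonal projection of $\tilde e$, so M2 follows from the Hanson–Wright inequality (Vershynin, 2018). Condition M3 holds because short-selling is allowed.

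The market portfolio is thus truly optimal for a risk averter. Let $\hat\delta$ be the infimum of those $\delta$ for which it is efficient of order $2-\delta$ in the sample. Corollary 2 and Theorem 2 give the following law.

**Corollary 4**: In this model, if $(\log m)^{10}\le n\le cm^{1/3}$, then with probability tending to one
$$\Big(\frac{n^3}m\Big)^{1/4}(\log m)^{-15/2}\le\hat\delta\le C\Big(\frac{n^3}m\Big)^{1/4}.$$
The same bounds hold with optimality in place of efficiency.

**Table 1: Limiting sample verdicts on a truly optimal market portfolio**

| Number of securities | SSD | Fixed order in $[1,2)$ | $\hat\delta$ |
|---|---|---|---|
| $n=m^a$, $0<a<1/3$ | inefficient | optimal | $m^{-(1-3a)/4+o(1)}$ |
| $n=m^a$, $a>1/3$ | inefficient | inefficient | no order passes |

The first row shows a discontinuity at SSD. No concave utility function makes the market the unique sample optimum, yet a marginal utility within a factor $1+o(1)$ of the true decreasing one does.

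## 6. Concluding remarks

Under the stated assumptions, exact optimality survives sampling with up to $cm^{1/3}$ securities, and the smallest change in marginal utility that preserves it is $O_P((n^3/m)^{1/4})$. Markets with independent residual risks show that neither exponent can be improved. In such markets, finding the market portfolio SSD inefficient but FSD optimal is the predicted outcome over a wide range of $n$, even though the true investor is risk averse. By itself, this finding is therefore no evidence of local risk seeking.

The results have limits. They concern false rejections rather than power, and the constants are not calibrated for applications. Theorem 1 does not cover portfolios that are efficient in the population without being a nondegenerate optimum. Theorem 2 leaves a logarithmic gap, and the converse results need small positions of either sign to be feasible. Serial dependence and heavy-tailed excess returns remain open.

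## References

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press

Hadar, J., and W.R. Russell (1969): Rules for Ordering Uncertain Prospects, *American Economic Review* 59, 25-34

Hanoch, G., and H. Levy (1969): The Efficiency Analysis of Choices Involving Risk, *Review of Economic Studies* 36, 335-346

Kabluchko, Z., V. Vysotsky, and D. Zaporozhets (2017): Convex Hulls of Random Walks, Hyperplane Arrangements, and Weyl Chambers, *Geometric and Functional Analysis* 27, 880-918

Koltchinskii, V., and S. Mendelson (2015): Bounding the Smallest Singular Value of a Random Matrix without Concentration, *International Mathematics Research Notices* 2015, 12991-13008

Kopa, M., and T. Post (2009): A Portfolio Optimality Test Based on the First-Order Stochastic Dominance Criterion, *Journal of Financial and Quantitative Analysis* 44, 1103-1124

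Kuosmanen, T. (2001): Stochastic Dominance Efficiency Tests under Diversification, Helsinki School of Economics Working Paper W-283

Kuosmanen, T. (2004): Efficient Diversification According to Stochastic Dominance Criteria, *Management Science* 50, 1390-1406

Linton, O., T. Post, and Y.-J. Whang (2014): Testing for the Stochastic Dominance Efficiency of a Given Portfolio, *Econometrics Journal* 17, S59-S74

Müller, A., M. Scarsini, I. Tsetlin, and R.L. Winkler (2017): Between First- and Second-Order Stochastic Dominance, *Management Science* 63, 2933-2947

Post, T. (2003): Empirical Tests for Stochastic Dominance Efficiency, *Journal of Finance* 58, 1905-1931

Scaillet, O., and N. Topaloglou (2010): Testing for Stochastic Dominance Efficiency, *Journal of Business and Economic Statistics* 28, 169-180

Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press
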